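\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\title{A Sharp Threshold for Variable Selection by\\ Adversarial Training of Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}

\begin{document}
\maketitle

\begin{abstract}
In a one-layer network, training with the Fast Gradient Sign Method (FGSM) acts like a LASSO penalty. This paper determines how far that effect extends to deep analytic networks with bounded weights and $p$ independent noise inputs. The answer is governed by one integer $k$, the largest power $t^k$ that the architecture can imitate. Above an explicit critical radius, with high probability every global minimizer of the $\ell_\infty$ adversarial loss is exactly independent of all noise inputs. No weight penalty, identifiability or correct specification is needed. Below that radius, selection fails already for random labels. The critical radius has the LASSO order $(\log p/n)^{1/2}$ when $p^{k-1}\le n$, but order $(\log p/n)^{1/k}$ when $p\ge n$. A tanh network of width $H$ and depth $L$ has $k\ge(2H-1)^L$. For the single gradient-sign step, no vanishing radius works once $p\gg n^{2/k}$. When the true network has no spare first-layer capacity, the LASSO radius again suffices for the maximal attack, even for $p\gg n$.
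\end{abstract}

\section{Introduction}

FGSM \cite{GSS} perturbs each training input before the loss is evaluated. With labels $y_i\in\{-1,1\}$, logistic loss $\ell(t)=\log(1+e^{-t})$ and radius $\lambda$, a predictor $f$ is fitted by minimizing
\begin{equation}
Q_n(f)=\frac1n\sum_{i=1}^n\ell\big(m_f(x_i,y_i)\big),
\end{equation}
where $m_f$ is the margin that remains after the attack. It can be taken in three forms:
\begin{align*}
m_f(x,y)&=\min_{\|\delta\|_\infty\le\lambda}yf(x+\delta)&&\text{(maximal attack)},\\
m_f(x,y)&=yf(x)-\lambda\|\nabla f(x)\|_1&&\text{(linearized attack)},\\
m_f(x,y)&=yf\big(x-\lambda y\sign\nabla f(x)\big)&&\text{(sign step)}.
\end{align*}
For $f(x)=\beta^Tx$ all three equal $y\beta^Tx-\lambda\|\beta\|_1$. Zuo \cite{Zuo} used this identity to derive LASSO-type asymptotics in generalized linear models, and suggested that they may also explain FGSM in deep networks. The defining property of the LASSO is that it removes irrelevant inputs exactly. Does adversarial training do this in a deep network, and at which radius?

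The link between robustness and $\ell_1$ penalties in linear models goes back at least to \cite{XCM}; see also \cite{RZBS}. Xie and Huo obtain limit laws and an adaptive selection procedure for generalized linear models \cite{XH1}, and high-dimensional rates for linear regression \cite{XH2}. Chalasani et al.\ \cite{Cha} observe sparse attributions in adversarially trained networks and analyze the one-layer case. The closest result for networks is that of Lunk, Krasnopolsky, Garreau and Bungert \cite{LKGB}. They show convergence, as the budget shrinks, to a risk minimizer of least total variation plus Barron seminorm. Selection by explicit penalties is studied in \cite{DH} for analytic networks and in \cite{Ros} for derivatives of kernel predictors. I know of no earlier theorem giving exact selection, or its threshold, for adversarial training of a deep network.

This paper finds the threshold. Each analytic architecture has a finite \emph{degree} $k$, defined in Section~\ref{sec:setup}. For $k\ge3$, with $p$ noise inputs and $\log p=o(n)$, the critical radius of the maximal attack is
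\begin{equation}\label{eq:radius}
\lambda^*=
\begin{cases}
\sqrt{\log(ep)/n}+p^{(k-1)/2}/n,&p\le n^{2/k},\\[3pt]
\big(n^{-1}\log(ep/n^{2/k})\big)^{1/k},&p>n^{2/k}.
\end{cases}
\end{equation}
For $\lambda\to0$, selection succeeds for every distribution in the model if $\lambda/\lambda^*\to\infty$. It fails for random labels if $\lambda/\lambda^*\to0$. The other two attacks tolerate only polynomially many noise inputs, so the three forms are no longer interchangeable.

The positive result compares a network with copies of itself whose noise inputs are frozen at random values. This avoids any expansion about a true parameter. The negative result uses a network that is almost flat on typical inputs, where the attack costs it little, and that fits a few chosen labels.

Section~\ref{sec:theory} contains the set-up, the selection theorem (Theorem~\ref{th:select}), its converse (Theorem~\ref{th:sharp}) and the oracle property (Theorem~\ref{th:oracle}). Section~\ref{sec:examples} treats tanh, sine and ReLU networks. Section~\ref{sec:disc} discusses the scope of the results.

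\section{FGSM Estimation in Deep Networks}\label{sec:theory}

\subsection{Model Set-up}\label{sec:setup}

The observations are i.i.d.\ copies of $(x,y)$, with $x=(\xi,z)\in[-1,1]^s\times[-1,1]^p$. The number $s\ge0$ is fixed and $p\ge1$ is arbitrary. The learner does not know which coordinates form $\xi$.

\begin{itemize}
\item[(D1)] $z$ is independent of $(\xi,y)$. Its coordinates are independent and centered, with densities at most $\rho$. If $s\ge1$, then $\xi$ has a density at most $\rho$.
\item[(D2)] $\eta\le P(y=1\mid\xi)\le1-\eta$ for some $\eta>0$.
\end{itemize}

Fix $R\ge1$. The class $\F$ consists of the networks
\[
f(x)=a_0+a_1G(\vartheta,Wx),\qquad |a_0|,|a_1|\le R,\quad\vartheta\in\Theta,
\]
where $W$ has $H$ rows, each of $\ell_1$ norm at most $R$. The function $G$ describes everything after the first linear map.

\begin{itemize}
\item[(A1)] $\Theta$ is a compact box, and $G$ is real analytic on a neighborhood of $\Theta\times\R^H$.
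\item[(A2)] For every $\vartheta\in\Theta$ and $b\in\R^H$ there is $\vartheta'\in\Theta$ with $G(\vartheta',\cdot)=G(\vartheta,\cdot+b)$.
\end{itemize}

Condition (A2) says that the first-layer biases are free. Section~\ref{sec:examples} verifies both conditions for tanh networks of any width and depth.

Call a polynomial \emph{imitable} if it is a limit in $C^1[-2,2]$ of functions
\[
t\mapsto\alpha+\beta G(\vartheta,tv),\qquad \alpha,\beta\in\R,\quad\vartheta\in\Theta,\quad\|v\|_\infty\le1.
\]
The \emph{degree} $k$ is the largest integer for which $t^k$ is imitable. It is finite by Lemma~\ref{le:degree}. I assume $k\ge3$, which holds for every tanh network of width at least two.

Let $\F_0$ be the set of networks that, as functions, do not depend on $z$. I say that $Q_n$ \emph{selects} if for every $f\in\F\setminus\F_0$ some $f'\in\F_0$ has $Q_n(f')<Q_n(f)$. The global minimizers are then exactly those of an oracle that is shown only $\xi$. I say that $Q_n$ \emph{fails} if $\inf_\F Q_n<\inf_{\F_0}Q_n$. For the maximal and linearized attacks, minimizers exist by compactness.

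Finally, put
\[
r=\begin{cases}\max(\lambda,p^{-1/2})&\text{for the maximal attack},\\ p^{-1/2}&\text{for the other two},\end{cases}
\]
and define the critical sample size
\begin{equation}\label{eq:nstar}
n^*=\frac{\log(ep)}{\lambda^2}+\frac{\log(epr^2)}{\lambda r^{k-1}}.
\end{equation}
For the maximal attack, solving $n\asymp n^*$ gives (\ref{eq:radius}). The constants $c,C,\lambda_0$ below depend only on the architecture and on $s,\rho,\eta$. Expectations of suprema are outer expectations where necessary.

\subsection{Asymptotic Theory}

The proofs use four published facts. Here $\varepsilon_i,\varepsilon_{ih}$ are independent random signs.

\begin{itemize}
\item[(F1)] Under (D1), the orthogonal projection of $z$ onto any $d$-dimensional subspace has density at most $(C\rho)^d$ \cite{RV}.
\item[(F2)] If $\chi_i:\R^d\to\R$ are $1$-Lipschitz, then $E\sup\sum_i\varepsilon_i\chi_i(v_i)\le\sqrt2\,E\sup\sum_{i,h}\varepsilon_{ih}v_{ih}$, the suprema being over any set of tuples $(v_i)$ \cite{Mau}.
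\item[(F3)] A finitely parametrized family of functions that is definable from polynomials and analytic functions restricted to compact boxes is VC-subgraph \cite{vdD,Las}. Any subfamily with envelope $e$ therefore has $L^2(\mu)$ covering numbers at most $(C/\epsilon)^C$ at radius $\epsilon\|e\|_{L^2(\mu)}$, for every probability measure $\mu$ and $0<\epsilon\le1$ \cite[Theorem 2.6.7]{VW}.
\item[(F4)] For $B$ in a Euclidean space let $\gamma(B)=\inf\sup_{b\in B}\sum_{j\ge0}2^{j/2}\operatorname{dist}(b,B_j)$, the infimum being over $B_j\subset B$ with $|B_0|=1$ and $|B_j|\le2^{2^j}$. Then $\gamma(B)$ is comparable to the Gaussian width of $B$, and $E\sup_B\sum_i\varepsilon_ib_i\le C\gamma(B)$ \cite[Chapter 2]{Tal}.
\end{itemize}

The first lemma says that an analytic family stays compact after normalization, even near parameters where it vanishes. This is a classical consequence of the Noetherian property; compare \cite{FY}, and \cite{Wat} for such methods in statistics. A proof is included for completeness. Write $\|\cdot\|_K$ for the supremum norm on $K$.

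\begin{lemma}\label{le:analytic}
Let $\Pi$ be compact and let $h(\pi,v)=h_\pi(v)$ be real analytic near $\Pi\times\R^q$. Let $K,K'$ be compact cubes with nonempty interior. The following hold with constants that do not depend on $\pi\in\Pi$.
\begin{enumerate}
\item[(a)] Each $h_\pi$ extends holomorphically to a fixed complex neighborhood $U$ of $K$, and $\|h_\pi\|_U\le C\|h_\pi\|_{K'}$. In particular, derivatives of any fixed order are bounded on $K$ by $C\|h_\pi\|_{K'}$.
\item[(b)] For each $\epsilon>0$ there is $c>0$ such that $\{v\in K:|h_\pi(v)|<c\|h_\pi\|_K\}$ has Lebesgue measure at most $\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Enlarge $K$ to contain $K'$ when proving (a). Fix $(\pi_0,v_0)\in\Pi\times K$ and expand $h=\sum_\beta c_\beta(\pi)(v-v_0)^\beta$. The local ring of convergent power series at $(\pi_0,v_0)$ is Noetherian. Hence the ideal $J$ generated by all the $c_\beta$ is generated by those with $|\beta|\le j_0$, for some $j_0$. If $\mathfrak m$ is the maximal ideal, then $h\in J+\mathfrak m^j$ for all $j$. Krull's intersection theorem gives $h\in J$. So on a polydisc $U_0$ about $v_0$, and for $\pi$ near $\pi_0$,
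\[
\|h_\pi\|_{U_0}\le C\max_{|\beta|\le j_0}|c_\beta(\pi)|.
\]
By Montel's theorem, every sequence of functions $h_\pi/\|h_\pi\|_{U_0}$ has a locally uniformly convergent subsequence. The limit has a nonzero Taylor coefficient, so it does not vanish identically on $K\cap U_0$. Thus $\|h_\pi\|_{U_0}\le C\|h_\pi\|_K$. A finite cover of $\Pi\times K$ gives $\|h_\pi\|_U\le C\|h_\pi\|_K$ on a convex neighborhood $U$.

The functions $h_\pi/\|h_\pi\|_K$ therefore have compact closure, consisting of nonzero holomorphic functions. Each of these has a zero set of measure zero in $K$. Compactness gives both statements.
\end{proof}

\begin{lemma}\label{le:degree}
The degree $k$ is finite. For each $B\ge1$ there is $C$ such that every function $\phi(t)=G(\vartheta,b+tv)$ with $\|v\|_\infty\le B$ satisfies
\[
\|\phi'\|_{[-1,1]}\le C\epsilon^{-(k-1)}\|\phi'\|_{[-\epsilon,\epsilon]},\qquad0<\epsilon\le1.
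\]
\end{lemma}

\begin{proof}
By (A2) take $b=0$. Let $\mathcal D$ be the closure of the functions $\pm\phi'/\|\phi'\|_{[-2,2]}$, for nonconstant $\phi$. By Lemma~\ref{le:analytic} it is a compact set of nonzero holomorphic functions. If $t^j$ is imitable, then $(t/2)^{j-1}\in\mathcal D$. Its derivative at $2$ is $(j-1)/2$, so $j$ is bounded.

Suppose $\psi\in\mathcal D$ vanishes to order $j$ at $0$. Then $\epsilon^{-j}\psi(\epsilon t)$ tends to a nonzero multiple of $t^j$. Replacing $v$ by $\epsilon v$ and integrating shows that $t^{j+1}$ is imitable, so $j\le k-1$. By compactness, $\max_{j<k}|\psi^{(j)}(0)|\ge c$ on $\mathcal D$. Taylor's formula and equivalence of norms on polynomials of degree less than $k$ give $\|\psi\|_{[-\epsilon,\epsilon]}\ge c\epsilon^{k-1}-C\epsilon^k$. This proves the claim for small $\epsilon$. Monotonicity in $\epsilon$ gives the rest.
\end{proof}

The last lemma is a standard net argument. It limits how many observations a direction can single out. Put
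\[
\V=\{b\in\R^p:\|b\|_2\le1,\ \|b\|_1\le1/r\},\qquad\Gamma=r^{-2}\log(epr^2).
\]

\begin{lemma}\label{le:order}
We have $E\sup_{b\in\V}\sum_i\varepsilon_ib^Tz_i\le C\sqrt{n\Gamma}$. There are also an absolute constant $c_0\in(0,1/4]$ and an event $\Omega$ of probability at least $1-1/n$ on which, for all $b\in\V$, nonempty $I\subset\{1,\dots,n\}$ and $\tau\ge0$,
\begin{align}
\sum_{i\in I}(b^Tz_i)^2&\le C\big(|I|\log(en/|I|)+\Gamma\big),\label{eq:subset}\\
\sum_i(b^Tz_i)^21\{|b^Tz_i|>\tau\}&\le C\big(ne^{-c_0\tau^2}+\Gamma\big).\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
Sort the coordinates of $b\in\V$ by size and cut them into blocks of length $\lceil r^{-2}\rceil$. The Euclidean norms of the blocks sum to at most $2$. Taking a $1/2$-net of the unit ball on each possible support gives a subset $\mathcal N$ of the unit ball with $\log|\mathcal N|\le C\Gamma$ and $\V\subset4\operatorname{conv}\mathcal N$. Hoeffding's inequality now gives the first claim.

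For $|I|=j$, apply Hoeffding's inequality to $\sum_{i\in I}a_ib^Tz_i$, with $b\in\mathcal N$ and $a$ in a $1/2$-net of the unit sphere of $\R^I$. For large $C$, a union bound over $a,b,I$ shows that (\ref{eq:subset}) fails at size $j$ with probability at most $e^{-2j\log(en/j)}\le n^{-2}$. Sum over $j$.

Finally take $I=\{i:|b^Tz_i|>\tau\}$ in (\ref{eq:subset}), and use $j\log(en/j)\le aj+ne^{-a}$ with $a=c_0\tau^2$. For small $c_0$ the term $Ca|I|$ is at most half of the left side. This gives (\ref{eq:tail}).
\end{proof}

\begin{theorem}\label{th:select}
(Selection) There are $\lambda_0>0$ and $C$ such that the following holds for all $n,p$ and $0<\lambda\le\lambda_0$. For the maximal and the linearized attack,
\[
P(Q_n\text{ selects})\ge1-C(n^*/n)^{1/4}.
\]
The same bound holds for the sign step if $\lambda\sqrt p\le\lambda_0$ and $s=0$.
\end{theorem}

\begin{proof}
Put $\kappa=n^*/n$, which may be assumed small. Since $k\ge3$,
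\begin{equation}\label{eq:budget}
\Gamma/n\le r^{3-k}\Gamma/n\le\lambda\kappa,\qquad\log(ep)/n\le\lambda^2\kappa.
\end{equation}

\emph{Step 1: coordinates.} Take $f\notin\F_0$ and split $W=(W_\xi,W_z)$. The row space of $W_z$ has dimension $d$, with $1\le d\le H$. By John's theorem and simultaneous diagonalization of two inner products, it has an orthogonal basis $w_1,\dots,w_d$ such that
\begin{equation}\label{eq:john}
d^{-1/2}\|b\|_2\le\Big\|\sum_hb_hw_h\Big\|_1\le\|b\|_2,\qquad b\in\R^d.
\end{equation}
Put $u(z)=(w_h^Tz)_{h\le d}$. By (\ref{eq:john}), the image of $[-1,1]^p$ under $u$ lies in $[-1,1]^d$ and contains $[-1/H,1/H]^d$. Moreover,
\[
f(x)=F(\xi,u(z)),\qquad F(\xi,u)=a_0+a_1G(\vartheta,W_\xi\xi+Au),
\]
with $\|A\|\le C$. Thus $F$ lies in a compact analytic family that does not depend on $p$. Define
\[
\sigma_h=\|w_h\|_2\ge(Hp)^{-1/2},\qquad r_h=\max(\sigma_h,r),\qquad t(u)=\max_h|u_h|/r_h,
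\]
and note that $w_h/r_h\in\V$. The dependence of $f$ on the noise is measured by
\[
N=\sup\{\|\nabla_uF(\xi,u)\|_\infty:\xi\in[-2,2]^s,\ t(u)\le1\}.
\]
Analyticity gives $N>0$. There is a constant $M$ such that, on $[-2,2]^{s+d}$,
\begin{align}
|F(\xi,u)-F(\xi,0)|&\le CN(1+t(u))^{k-1},\label{eq:G1}\\
\|\nabla_uF(\xi,u)\|+r\|\nabla_{\xi,u}\nabla_uF(\xi,u)\|&\le CN(1+t(u))^M.\label{eq:G2}
\end{align}
For (\ref{eq:G1}), apply Lemma~\ref{le:degree} to $\tau\mapsto F(\xi,\tau u)$ with $\epsilon=1/(1+t(u))$. For (\ref{eq:G2}), apply Lemma~\ref{le:analytic}(a) to the components of $(\xi,v)\mapsto(\nabla_uF)(\xi,b\odot v)$. Here $\odot$ is the coordinatewise product and $b\in[0,2]^d$ is an additional parameter. The lemma shows that doubling the box $\{|u_h|\le b_h\}$ multiplies the supremum of $\|\nabla_uF\|$ by at most a constant. Iterate over $b_h=\min(2^jr_h,2)$, and then use the derivative bound in the same lemma.

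\emph{Step 2: freezing.} For fixed $u$, the function $f_u(x)=F(\xi,u)$ belongs to $\F_0$ by (A2). Put $\bar m_i(u)=m_{f_u}(x_i,y_i)$, $\bar\ell_i=\ell\circ\bar m_i$ and $u_i=u(z_i)$. Let $u'$ be an independent copy of $u(z)$. Then
\begin{equation}\label{eq:split}
Q_n(f)-E_{u'}Q_n(f_{u'})=\Delta_1+\Delta_2,
\end{equation}
where
\[
\Delta_1=\frac1n\sum_i\big[\ell(m_f(x_i,y_i))-\bar\ell_i(u_i)\big],\qquad
\Delta_2=\frac1n\sum_i\big[\bar\ell_i(u_i)-E_{u'}\bar\ell_i(u')\big].
\]
It suffices to prove $\Delta_1>|\Delta_2|$ for all $f\notin\F_0$ at once. Steps 3--5 do this for the maximal and linearized attacks. For both,
\begin{equation}\label{eq:lip}
|\bar\ell_i(u)-\bar\ell_i(\tilde u)|\le C\|F(\cdot,u)-F(\cdot,\tilde u)\|_{[-2,2]^s}.
\end{equation}
In the linearized case this uses Lemma~\ref{le:analytic}(a) to bound the $\xi$-gradient of the difference.

\emph{Step 3: the cost of using noise.} This step is a small-ball argument in the manner of \cite{Men}. Let $\lambda'=\lambda$ for the maximal attack and $\lambda'=0$ otherwise. Set
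\[
D(\xi,u,\zeta)=\int_0^1\zeta^T\nabla_uF(\xi,u+\tau\lambda'\zeta)\,d\tau,
\qquad\text{so that}\quad\nabla_\zeta D=\nabla_uF(\xi,u+\lambda'\zeta).
\]
Since $r_h\le\sqrt H\sigma_h+\lambda'$, every $u$ with $t(u)\le1$ can be written as $\sigma\odot v+\lambda'\zeta$ with $\|v\|_\infty\le\sqrt H$ and $\|\zeta\|_\infty\le1$. Apply Lemma~\ref{le:analytic}(a) to $(\xi,v,\zeta)\mapsto D(\xi,\sigma\odot v,\zeta)$, counting $\sigma$ and $\lambda'$ among the parameters. It follows that this function has modulus at least $cN$ somewhere in $[-1/H,1/H]^{s+2d}$. Fix the corresponding $\zeta$.

The random vector $(\xi,(u_h(z)/\sigma_h)_h)$ has bounded second moment, and bounded density by (F1). By Lemma~\ref{le:analytic}(b) there are constants $c_1,C_1$ such that $|D(\xi,u(z),\zeta)|\ge c_1N$ and $t(u(z))\le C_1$ hold together with probability at least $1/2$. By (D1) and (D2),
\begin{equation}\label{eq:smallball}
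P\big(-yD(\xi,u(z),\zeta)\ge c_1N,\ t(u(z))\le C_1\big)\ge\eta/2.
\end{equation}

Now use the variables $v_h=u_h/r_h$. Since $\lambda'\le r_h$, Lemma~\ref{le:analytic}(a) shows that $D/N$ is $C$-Lipschitz in $(\xi,v)$ on $[-2,2]^s\times[-2C_1,2C_1]^d$. Choose a $C$-Lipschitz function $\chi(\xi,y,v)\in[0,1]$ that equals $1$ on the event in (\ref{eq:smallball}) and vanishes unless
\begin{equation}\label{eq:good}
-yD\ge c_1N/2,\qquad\|v\|_\infty\le2C_1.
\end{equation}
By the Arzel\`a--Ascoli theorem, the set of all such $\chi$ has a uniform $\eta/16$-net of bounded size. For each member of the net, apply symmetrization, (F2) and Lemma~\ref{le:order}, taking the supremum over $w_h/r_h\in\V$. With probability at least $1-C\sqrt{\Gamma/n}$, every $f$ then has at least $\eta n/4$ observations satisfying (\ref{eq:good}).

At such an observation, $-y_iD(\xi',u_i,\zeta)\ge c_1N/4$ whenever $\|\xi'-\xi_i\|_\infty\le\lambda$, provided $\lambda_0$ is small. By Step 1, $\zeta=u(\delta)$ for some $\|\delta\|_\infty\le1$. The maximal attack can therefore combine the optimal $\xi'$ for $f_{u_i}$ with the perturbation $\lambda\delta$ of $z_i$. For the linearized attack, $\|\nabla_zf(x_i)\|_1\ge|D(\xi_i,u_i,\zeta)|$. In either case,
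\[
m_f(x_i,y_i)\le\bar m_i(u_i)-c_1\lambda N/4.
\]
At every other observation, $m_f(x_i,y_i)\le\bar m_i(u_i)$. All margins are bounded, so $-\ell'\ge c$ on their range. Hence
\begin{equation}\label{eq:premium}
\Delta_1\ge c\lambda N.
\end{equation}

\emph{Step 4: atypical observations.} Define $T$ by $e^{-c_0T^2}=\Gamma/n$. By (\ref{eq:budget}) we may assume $T\ge\max(1,2C_1)$. Let $[u]$ denote $u$ with each coordinate clipped to $[-Tr_h,Tr_h]$. By (\ref{eq:G1}) and (\ref{eq:lip}),
\[
|\bar\ell_i(u)-\bar\ell_i([u])|\le CNt(u)^{k-1}1\{t(u)>T\}.
\]
Since $t(u_i)\le1/r$, inequality (\ref{eq:tail}) gives, on $\Omega$,
\begin{equation}\label{eq:outliers}
\frac1n\sum_it(u_i)^{k-1}1\{t(u_i)>T\}\le Cr^{3-k}\Gamma/n\le C\lambda\kappa.
\end{equation}
By Hoeffding's inequality the corresponding expectation over $u'$ is at most $Ce^{-T^2/4}\le C\lambda\kappa$. Clipping therefore changes $\Delta_2$ by at most $C\lambda\kappa N$.

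\emph{Step 5: typical observations.} Put
\[
\psi_i(u)=\frac{\bar\ell_i([u])-\bar\ell_i(0)}N,\qquad\omega(u)=\big(1+\min(t(u),T)\big)^M.
\]
By (\ref{eq:G2}) and (\ref{eq:lip}), for $u,\tilde u\in[-1,1]^d$,
\begin{equation}\label{eq:psi}
|\psi_i(u)|\le C\omega(u),\qquad
|\psi_i(u)-\psi_i(\tilde u)|\le C\big(\omega(u)+\omega(\tilde u)\big)\|u-\tilde u\|_\infty.
\end{equation}
As functions of $(\xi_i,y_i,u)$, the $\psi_i$ belong to one definable family. Its parameters are those of $F$, together with $\lambda$, $N$ and the clipping levels. So (F3) applies, with constants independent of $n$ and $p$.

On $\Omega$, whenever all $w_h/(2r_h)$ and $b$ belong to $\V$,
\begin{equation}\label{eq:weighted}
\frac1n\sum_i\omega(u_i)^2\big(1+(b^Tz_i)^2\big)\le C.
\end{equation}
To see this, let $I_j=\{i:t(u_i)>2^j\}$ for $1\le2^j\le T$. By (\ref{eq:tail}) and the choice of $T$, both $|I_j|$ and $\Gamma$ are at most $Cne^{-c4^j}$. By (\ref{eq:subset}), so is $\sum_{I_j}(b^Tz_i)^2$, with a smaller $c$. Multiplying by $4^{jM}$ and summing over $j$ proves (\ref{eq:weighted}).

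Choose a seminorm on $\R^p$ and a factor $\Lambda$ as follows:
\[
\begin{array}{lll}
\|w\|_*^2=\|w\|_2^2,&\Lambda=1,&\text{if }r=p^{-1/2};\\[2pt]
\|w\|_*^2=n^{-1}\sum_i(w^Tz_i)^2,&\Lambda=(1+T)^M,&\text{otherwise}.
\end{array}
\]
In either seminorm the unit $\ell_1$ ball has Gaussian width at most $C\sqrt{\log(ep)}$. By (F4) it has subsets $B_j\ni0$ with $\log|B_j|\le C2^j$, such that the nearest points $w^{(j)}\in B_j$ satisfy
\[
\sum_{j\ge0}2^{j/2}\|w-w^{(j)}\|_*\le C\sqrt{\log(ep)}.
\]
Let $u_i^{(j)}$ be formed from the rows $w_h^{(j)}$. Measure vectors in $\R^n$ by their root mean square. On $\Omega$, the vectors $(\psi_i(u_i))_i$ and $(\psi_i(u_i^{(j)}))_i$ are within
\[
C\Lambda\sum_h\|w_h-w_h^{(j)}\|_*
\]
of each other. In the second case this is immediate from (\ref{eq:psi}). In the first case $\V$ is the whole Euclidean unit ball, and $\|w_h^{(j)}\|_2\le2\sigma_h$ because $0\in B_j$. So (\ref{eq:weighted}) applies to both sets of rows and gives the claim.

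Fix a tuple $(w_h^{(j)})_h$ and consider all networks that lead to it. Their vectors $(\psi_i(u_i^{(j)}))_i$ have a common envelope of norm at most $C\Lambda$. In the first case, obtain it from (\ref{eq:psi}) and (\ref{eq:weighted}) by replacing $r_h$ with $\max(\|w_h^{(j)}\|_2,r)\le2r_h$. By (F3) these vectors have a $\Lambda2^{-j}$-net of size $e^{C(j+1)}$.

Uniting the nets over all tuples gives sets of logarithmic size at most $C2^j$. The distances from $(\psi_i(u_i))_i$ to these sets, weighted by $2^{j/2}$, sum to at most $C\Lambda\sqrt{\log(ep)}$. The vector itself has norm at most $C\Lambda$. After a bounded shift of the index $j$, (F4) bounds the Rademacher average on $\Omega$ by $C\Lambda\sqrt{\log(ep)/n}$. Off $\Omega$, use $|\psi_i|\le C(1+T)^M$, $P(\Omega^c)\le1/n$ and $T^2\le C\log n$.

Conditionally on all $(\xi_i,y_i)$, the $z_i$ are still independent copies of $z$. Symmetrization therefore gives
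\begin{equation}\label{eq:bulk}
E\sup_f\Big|\frac1n\sum_i\big[\psi_i(u_i)-E_{u'}\psi_i(u')\big]\Big|
\le C\Lambda\sqrt{\frac{\log(ep)}n}\le C\lambda\kappa^{1/4}.
\end{equation}
If $\Lambda=1$, the last inequality follows from (\ref{eq:budget}). Otherwise $r=\lambda$, and
\[
\log(ep)\le\lambda^2\Gamma\big(1+2\log(1/\lambda)\big),\qquad1/\lambda\le n/\Gamma.
\]
Since $T^2=c_0^{-1}\log(n/\Gamma)$, the middle term of (\ref{eq:bulk}) is then at most $C\lambda(\Gamma/n)^{1/4}$.

By (\ref{eq:premium}), Step 4 and Markov's inequality, $\Delta_1>|\Delta_2|$ holds for all $f\notin\F_0$ with probability at least $1-C\kappa^{1/4}$.

\emph{Step 6: the sign step.} Suppose $\lambda/r=\lambda\sqrt p\le\lambda_0$. The networks $f$ and $f_{u_i}$ move $\xi_i$ to the same point. If $t(u_i)\le T$, Taylor's formula and (\ref{eq:G2}) give
\[
\big|m_f(x_i,y_i)-\bar m_i(u_i)+\lambda\|\nabla_zf(x_i)\|_1\big|\le C\lambda^2N\omega(u_i)/r.
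\]
If $t(u_i)>T$, then (\ref{eq:G1}) gives $|m_f(x_i,y_i)-\bar m_i(u_i)|\le CNt(u_i)^{k-1}$. The observations satisfying (\ref{eq:good}) are of the first kind. So Step 3, (\ref{eq:outliers}) and (\ref{eq:weighted}) yield
\[
\Delta_1\ge\lambda N(c-C\lambda\sqrt p-C\kappa).
\]
This is (\ref{eq:premium}) again, and it holds for every $s$. When $s=0$, the term $\Delta_2$ is the same as for the linearized attack, which completes the proof.
\end{proof}

When $s\ge1$, the sign step in the coordinates $\xi$ makes $\bar\ell_i$ discontinuous. In fixed dimension, the setting of \cite{Zuo}, the proof still shows that the noise inputs disappear at the scale $n^{-1/2}$.

\begin{proposition}\label{pp:step}
Let $s$ and $p$ be fixed, $\lambda\to0$ and $\sqrt n\lambda\to\infty$. For the sign step, uniformly over all $f$ with $Q_n(f)\le\inf_{\F_0}Q_n$,
\[
\sup_{\|x\|_\infty\le1}\|\nabla_zf(x)\|_1=O_P(\lambda/\sqrt n).
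\]
\end{proposition}

\begin{proof}
The functions $\bar\ell_i(u(z))$ for the sign step and for the linearized attack differ by $\lambda^2$ times a uniformly bounded function. For fixed $p$ these bounded functions form a definable family with finitely many parameters. By (F3) and symmetrization, the two versions of $\Delta_2$ differ by $O_P(\lambda^2/\sqrt n)$, uniformly in $f$. Equation (\ref{eq:split}) and Steps 4--6 now give $0\ge c\lambda N-O_P(\lambda^2/\sqrt n)$. Since $r$ is constant, (\ref{eq:G2}) gives $\|\nabla_zf\|_1\le CN$.
\end{proof}

The next theorem shows that both terms of (\ref{eq:nstar}) are necessary, as is the upper restriction on the radius of the sign step.

\begin{theorem}\label{th:sharp}
(Sharpness) Let $s=0$ and let $y$ be a fair coin. Suppose $n\to\infty$ and $\lambda\to0$.
\begin{enumerate}
\item If $n/n^*\to0$, the maximal and linearized attacks fail with probability tending to one.
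\item Suppose all odd cubic polynomials are imitable. If $n/n^*\to0$ or $\lambda\sqrt p\to\infty$, the sign step fails with probability tending to one.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $\F_0$ consists of constants. The best constant $\hat a$ tends to zero in probability. With probability tending to one, the residuals $e_i=-y_i\ell'(y_i\hat a)$ satisfy $\sum_ie_i=0$ and $y_ie_i\in[1/4,3/4]$. Condition on such labels. For each attack, as $\epsilon\downarrow0$,
\begin{equation}\label{eq:descent}
nQ_n(\hat a+\epsilon g)=nQ_n(\hat a)-\epsilon S(g)+O(\epsilon^2),\qquad S(g)=\sum_i|e_i|\,m_g(z_i,y_i).
\end{equation}
If $g(z)=\alpha+\beta G(\vartheta,vw^Tz)$ with $\|v\|_\infty\le1$ and $\|w\|_1\le1$, then $\hat a+\epsilon g\in\F$ for small $\epsilon$. For the first two attacks, $S$ is continuous in the $C^1$ norm. It is therefore enough to find an imitable $q$ and a vector $\|w\|_1\le1$ for which $g(z)=q(w^Tz)$ has $S(g)>0$.

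The density bound gives $\operatorname{Var}z_{ij}\ge1/(12\rho^2)$. A centered sum of $l$ terms $e_iz_{ij}$ thus has variance at least $cl$ and fourth moment at most $Cl^2$. H\"older's inequality and the Paley--Zygmund inequality for its positive part give $c_2\in(0,1)$ such that
\begin{equation}\label{eq:pz}
P\Big(\sum_{i\in I}e_iz_{ij}\ge c_2\sqrt{|I|}\Big)\ge c_2,\qquad P(z_{ij}\ge c_2)\ge c_2.
\end{equation}
By passing to subsequences, part 1 reduces to two cases.

\emph{Case A: $n\lambda^2=o(\log(ep))$.} The polynomial $q(t)=t$ is imitable: translate a nonconstant profile of $G$ to a point of nonzero derivative, and rescale. Take $w$ to be a signed coordinate vector. It suffices to show that $\max_j|\sum_ie_iz_{ij}|>n\lambda$.

For bounded $p$ this follows from the central limit theorem. If $p\to\infty$, divide the sample into
\[
\nu=\min\big(n,\lfloor\log p/(2\log(1/c_2))\rfloor\big)
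\]
blocks of nearly equal size. By (\ref{eq:pz}), each column has $\sum_ie_iz_{ij}\ge c\sqrt{n\nu}$ with probability at least $c_2^\nu\ge p^{-1/2}$. The columns are independent, so some column does so with probability tending to one. Finally, $n\lambda^2=o(\nu)$.

\emph{Case B: $n\lambda^2\ge c\log(ep)$.} Now $n\lambda r^{k-1}=o(\log(epr^2))$. Consequently $r^{k-1}=o(\lambda)$ and $r\to0$. Put
\[
\nu=1+\lfloor\log(pr^2)/\log(1/c_2)\rfloor\asymp\log(epr^2).
\]
Then $\nu\le Cn\lambda^2=o(n)$. Let $I$ be the first $\nu$ observations with label $1$. Let $J$ be the set of columns in which $z_{ij}\ge c_2$ for all $i\in I$. Since $E|J|\ge pc_2^\nu\ge c_2r^{-2}\to\infty$, we have $|J|\ge c_2r^{-2}/2$ with probability tending to one.

Take $w=1_J/|J|$ and $q(t)=t^k$, and write $u_i=w^Tz_i$. The observations in $I$ have $u_i\ge c_2$, so they contribute at least $c\nu$ to $S(g)$. Given these observations, the remaining $u_i$ are i.i.d., with $E|u_i|^l\le C_lr^l$ for each $l$. They satisfy
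\[
m_g(z_i,y_i)\ge y_iu_i^k-k\lambda(|u_i|+\lambda')^{k-1},
\]
where $\lambda'\le r$ is as in Step 3. Because $\sum_ie_i=0$, the sum $\sum_{i\notin I}e_iu_i^k$ has mean $O(\nu r^k)$. Its variance is $O(nr^{2k})$. Therefore
\[
S(g)\ge c\nu-O(\nu r^k)-O_P(\sqrt n\,r^k)-O_P(n\lambda r^{k-1}).
\]
Eventually $nr^{2k}\le n\lambda r^{k-1}=o(\nu)$, so the first term dominates. This proves part 1.

\emph{The sign step.} Its loss is at most that of the maximal attack, with equality on constants. If $\lambda\sqrt p$ is bounded, the two values of $n^*$ are comparable, and part 1 applies.

It remains to treat $\lambda\sqrt p\to\infty$. The construction exploits the label leaking described in \cite{KGB,Tra}. Take
\[
w=(1/p,\dots,1/p)^T,\qquad q(t)=\lambda^2t/4-t^3.
\]
All but $o_P(n)$ observations have $|u_i|\le\lambda/4$. At these observations $q'(u_i)>0$, so the margin is
\[
q(y_iu_i-\lambda)\ge15\lambda^3/64.
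\]
At the others, its modulus is at most $C|u_i|^3$, whatever the direction of the step. Also $\sum_i|u_i|^3=O_P(np^{-3/2})=o_P(n\lambda^3)$. Hence $S(g)>0$ with probability tending to one. These estimates persist for a sufficiently close $C^1$ approximation of $q$, and (\ref{eq:descent}) finishes the proof.
\end{proof}

The last theorem concerns a correctly specified model. Call $f_0\in\F_0$ \emph{regular} if, in every representation $f_0=a_0+a_1G(\vartheta,W_\xi\xi)$, the $H$ functions $\xi\mapsto a_1\partial_hG(\vartheta,W_\xi\xi)$ are linearly independent. Here $\partial_h$ differentiates in the $h$th coordinate of the second argument. This is the precise meaning of having no spare first-layer capacity.

\begin{theorem}\label{th:oracle}
(Oracle Property) Let $s\ge1$, fix the law of $(\xi,y)$, and suppose $P(y=1\mid\xi)=1/(1+e^{-f_0(\xi)})$ with $f_0\in\F_0$. Let $\lambda\to0$ and assume one of the following.
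\begin{enumerate}
\item The attack is maximal or linearized, and $n/n^*\to\infty$.
\item The attack is maximal, $f_0$ is regular, and $n\lambda^2/\log(ep)\to\infty$.
\end{enumerate}
Then, with probability tending to one, the minimizers of $Q_n$ over $\F$ and over $\F_0$ coincide. Uniformly over these minimizers $\hat f$,
\[
\sup_{\|x\|_\infty\le1}|\hat f(x)-f_0(\xi)|=O_P(\lambda).
\]
In particular, if $f_0$ depends on every coordinate of $\xi$, then with probability tending to one $\hat f$ depends on exactly the correct inputs.
\end{theorem}

\begin{proof}
In case 1, selection is Theorem~\ref{th:select}. Consider case 2. The attack changes the loss by $O(\lambda)$, uniformly over $\F$. The clean loss is Lipschitz in $(a_0,a_1,\vartheta,Wx)$, so by (F2) its empirical mean converges uniformly at rate $\sqrt{\log(ep)/n}$. Strong convexity of $\ell$ on bounded intervals gives $E_x(\hat f-f_0)^2=o_P(1)$.

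Suppose a minimizer lies outside $\F_0$, and use the coordinates of Step 1. Apply Lemma~\ref{le:analytic}(b) and (F1) to $F(\xi,\sigma\odot v)-f_0(\xi)$. They show that $F(\cdot,0)\to f_0$ uniformly, in probability. By compactness, $(a_0,a_1,\vartheta,W_\xi)$ approaches the set of representations of $f_0$. Regularity then gives
\[
N\ge\sup_{\xi\in[-2,2]^s}\|\nabla_uF(\xi,0)\|_\infty\ge c\|A\|,
\]
with $c$ depending on $f_0$. Hence $\|\nabla_uF\|\le CN$ throughout $[-2,2]^{s+d}$.

For networks with this property, Step 5 applies without clipping, with the empirical seminorm and $\omega=\Lambda=1$. It gives $|\Delta_2|/N=O_P(\sqrt{\log(ep)/n})=o_P(\lambda)$ uniformly. Step 3 requires only $\Gamma/n\to0$, which holds because $r\ge\lambda$. So (\ref{eq:split}) is positive, contradicting minimality.

For the rate, put $h=\hat f-f_0$ and $a=\|h\|_{[-2,2]^s}$, and suppose $a>0$. By Lemma~\ref{le:analytic}, the possible functions $h/a$ have uniformly bounded derivatives of each order, and $Eh^2\ge ca^2$. They therefore have a finite uniform entropy integral \cite[Theorem 2.7.1]{VW}. The score $y\ell'(yf_0(\xi))$ is conditionally centered. So the clean empirical loss of $\hat f$ exceeds that of $f_0$ by at least $ca^2-O_P(n^{-1/2})a$.

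The amounts $y\hat f-m_{\hat f}$ and $yf_0-m_{f_0}$ removed by the attack are $O(\lambda)$. They differ by at most $\lambda\sup\|\nabla h\|_1\le C\lambda a$. Thus the attack changes the loss difference by at most $C\lambda a$, and
\[
0\ge Q_n(\hat f)-Q_n(f_0)\ge ca^2-\big(C\lambda+O_P(n^{-1/2})\big)a.
\]
Since $\sqrt n\lambda\to\infty$, this gives $a=O_P(\lambda)$.
\end{proof}

\subsection{Comparison with Penalized Likelihood Estimation}

In one layer, adversarial training and the LASSO have the same critical order $\sqrt{\log(ep)/n}$. For the maximal attack this agreement persists in a deep network in two situations. One is $p^{k-1}\lesssim n\log(ep)$, by (\ref{eq:radius}). The other is a regular truth, by Theorem~\ref{th:oracle}.

In general the two methods differ. A penalty $\lambda\sum|W_{hj}|$ charges for the weights themselves. In (\ref{eq:split}) it gives $\Delta_1\ge c\lambda\|A\|$, so the unclipped form of Step 5 yields selection at the LASSO order for every $k$. An attack charges only for variation of the function near the data. The function $(w^Tz)^k$ of Case B pays about $\lambda r^{k-1}$ per observation, and gains a constant on $\log(epr^2)$ observations. Equating the two amounts gives the second term of (\ref{eq:nstar}).

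The three attacks also differ from one another. For random labels, Theorems~\ref{th:select} and~\ref{th:sharp} give the following ranges of $p$ in which some vanishing radius selects. The last row assumes that odd cubics are imitable.
\begin{center}
\begin{tabular}{lll}
\hline
Attack&Some radius selects if&Every vanishing radius fails if\\
\hline
Maximal&$\log p\ll n$&$\log p\gg n$\\
Linearized&$p\ll n^{2/(k-1)}$&$p\gg n^{2/(k-1)}$\\
Sign step&$p\ll n^{2/k}$&$p\gg n^{2/k}$\\
\hline
\end{tabular}
\end{center}

Zuo \cite{Zuo} traced the extra bias of FGSM in one layer to a lack of \emph{sign neutrality} of the residuals, and conjectured that balanced sampling matters in deeper networks. The distribution in Theorem~\ref{th:sharp} is exactly sign neutral. So in deep networks sign neutrality does not suffice for the LASSO analogy. Theorem~\ref{th:select} uses a weaker kind of balance, in (\ref{eq:smallball}): both residual signs must have conditional probability bounded away from zero.

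\section{Examples}\label{sec:examples}

\subsection{Tanh Networks}

Consider $L\ge1$ hidden layers of width $H\ge2$ and a linear output. Let the first-layer biases range over $[-\infty,\infty]$, and all later weights and biases over $[-R,R]$. With $\tau=\tanh b\in[-1,1]$,
\[
\tanh(a+b)=\frac{\tau+\tanh a}{1+\tau\tanh a}.
\]
This is analytic near $[-1,1]\times\R$. Thus (A1) and (A2) hold.

\begin{proposition}
For these networks $k\ge(2H-1)^L$, and all odd cubics are imitable.
\end{proposition}

\begin{proof}
Every odd Taylor coefficient of $\tanh$ is nonzero. For each odd $j\le2H-1$, solving a Vandermonde system therefore gives
\[
g_j(t)=\sum_{h=1}^H\gamma_{jh}\tanh(ht/H)=t^j+O(t^{2H+1}).
\]
Let $g$ be a small nonzero multiple of $g_{2H-1}$. Its $L$-fold composition is realized by the network, with rank-one weight matrices. The composition vanishes at $0$ to order exactly $(2H-1)^L$. Rescaling the argument proves the first claim.

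Next, $\alpha\epsilon^{-1}g_1(\epsilon t)+\beta\epsilon^{-3}g_3(\epsilon t)\to\alpha t+\beta t^3$ in $C^1$. A small multiple of this function can be passed through one unit in each remaining layer, since $\tanh(\delta a)/\delta\to a$ as $\delta\to0$.
\end{proof}

For $p\ge\lambda^{-3}$, the critical sample size of the maximal attack has order $\lambda^{-k}\log p$. Its exponent thus grows at least exponentially with depth.

Regular truths are easy to exhibit when $L=1$. Suppose $f_0$ has $H$ units $\tanh\varphi_h(\xi)$ with nonzero output weights, where the $\varphi_h$ are nonconstant affine functions, no two equal up to sign. For any such finite collection, the functions $1,\tanh\varphi_h$ are linearly independent \cite{Sus}. So every representation of $f_0$ uses the same units, up to sign and order. A linear relation among the $\tanh'\varphi_h$, integrated along a generic line, would contradict the same independence. Hence $f_0$ is regular.

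\subsection{Sine Networks}

For one hidden layer of sine units the degree can be computed exactly. Let $G(\vartheta,a)=\sum_{h=1}^H\gamma_h\sin(a_h+b_h)$, with $H\ge2$, $|\gamma_h|\le1$ and $b_h\in[0,2\pi]$.

\begin{proposition}
For this network $k=2H$, and all odd cubics are imitable.
\end{proposition}

\begin{proof}
The function $(1-\cos\epsilon t)^H$ is a constant plus a combination of $H$ cosines. Hence $t^{2H}$ is imitable. Conversely, the derivative of $G(\vartheta,tv)$ is annihilated by $\prod_h(\partial_t^2+v_h^2)$. Along a subsequence on which $v$ converges, this equation passes to the limit in the sense of distributions. A nonzero solution cannot vanish to order $2H$, so $k-1\le2H-1$. The Vandermonde argument above gives the cubics.
\end{proof}

For $p\ge n$ and $\log p=o(n)$, the critical radius is therefore of exact order $(\log p/n)^{1/(2H)}$. Each added unit changes the exponent.

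\subsection{ReLU Networks}

Analyticity cannot be dropped. A ReLU unit is exactly flat on a half-line and behaves as if $k=\infty$.

\begin{proposition}
Let $s=0$ and let $y$ be a fair coin. Suppose the class contains $a+\epsilon(w^Tz-b)_+$ for all $\|w\|_1\le1$, $b\in[0,1]$ and small $|a|,|\epsilon|$. Put $v_0=1/(12\rho^2)$. If $n\to\infty$, $p/\log n\to\infty$ and $\lambda<v_0/8$, all three attacks fail with probability tending to one.
\end{proposition}

\begin{proof}
Take $w=z_1/p$, where $z_1$ is the first observation. By Hoeffding's inequality, with probability tending to one, $w^Tz_1\ge v_0/2$ and $|w^Tz_i|\le v_0/8$ for all $i>1$. The function $g(z)=y_1(w^Tz-v_0/4)_+$ then has positive attacked margin at the first observation and zero attacked margin at all the others. Apply (\ref{eq:descent}).
\end{proof}

\section{Conclusions and Discussion}\label{sec:disc}

Adversarial training performs exact variable selection in deep analytic networks, including overparametrized and misspecified ones. Its worst-case sample complexity is given by (\ref{eq:nstar}), up to constants. The one-layer analogy with the LASSO is accurate in low dimension and for regular truths. In the worst case it is replaced by a rate determined by the degree of the architecture.

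The results concern global minimizers for a fixed architecture, and the constants come from compactness. The $\ell_1$ bound on the first layer keeps the pre-activations bounded. It does not produce the sparsity, as Case A shows. The noise inputs are assumed independent of the signal. Correlated inputs require an additional condition even for the LASSO, and I have not identified its analogue for networks.

Two questions remain within the present model. First, the lower bound is attained by random labels. For a particular nonconstant truth that is not regular, a smaller radius may suffice. Second, for the sign step I have proved exact selection only when $s=0$. For $s\ge1$, Proposition~\ref{pp:step} gives the weaker conclusion that the dependence on noise is $o_P(n^{-1/2})$ in fixed dimension.

\end{document}
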